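\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\pr}{\mathbb P}
\newcommand{\expected}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\PA}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\pmin}{\mathsf{p}_{\mathsf{min}}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Race}{\mathit{Race}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\reset}{\mathsf r}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\err}{\mathit{err}}
\newcommand{\go}{\mathit{go}}
\newcommand{\idle}{\mathit{idle}}

\title{Enforcing $\omega$-Regular Properties by Resets in Unknown Reactive Systems: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
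\maketitle

\begin{abstract}
We study controllers that feed inputs to an unknown finite-state probabilistic system with hidden states (a POMDP), observe its outputs, and may reset it. Let $\varphi$ be an $\omega$-regular property of the inputs and outputs. A controller is \emph{universal} if, in every system where some strategy satisfies $\varphi$ with positive probability, w.p.1 it resets finitely often and then executes a run satisfying $\varphi$. Without inputs, universal controllers are known to exist for every $\varphi$. We determine exactly when they exist with inputs. A decidable condition splits the $\omega$-regular properties into \emph{tame} and \emph{wild} ones. Tame properties have computable universal controllers. Wild properties have no universal controller, not even a randomized and non-computable one. If only systems with rational probabilities are admitted, then wild properties do have universal controllers, but the oracles that compute one are exactly the high ones. The tame properties are also exactly those for which it is decidable whether some strategy satisfies them with positive probability in a given rational POMDP.
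\end{abstract}

\section{Introduction}

No finite observation of a system settles a liveness property like $\G\F p$. Esparza, Kiefer, K\v{r}et\'insk\'y and Weininger \cite{EKKW} showed that such properties can nevertheless be enforced in an unknown system, provided that it is a finite Markov chain and can be reset. For every $\omega$-regular property $\varphi$ they construct a controller with the following guarantee: if $\varphi$ has positive probability, then almost surely the controller resets finitely often and its last run satisfies $\varphi$. This controller observes the states of the chain. Esparza and Grande \cite{EG} proved that it suffices to observe the atomic propositions. Taking for $\varphi$ the set of violations of a specification, they obtain a black-box test for liveness.

Both results concern closed systems. However, most systems that one wants to test or steer are reactive, and may exhibit $\varphi$ only under the right inputs. Random inputs do not reduce this case to the closed one, because $\varphi$ may require infinitely many right choices. So we consider the following setting. The system has finitely many hidden states. At each step it receives an input, and randomly chooses an output and a successor state. We know nothing about its size, structure, or probabilities. We are only promised that $\varphi$ is \emph{feasible}, meaning that some strategy for choosing inputs on the basis of past observations satisfies $\varphi$ with positive probability. For a known system, feasibility is exactly the condition under which $\varphi$ can be enforced by resets. We ask for a \emph{universal} controller, one that enforces $\varphi$ in all systems in which it is feasible.

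Three examples illustrate the problem. Let the inputs be $\idle$ and $\go$, and the outputs $\ok$ and $\err$. For $\G\,\ok$ finite memory suffices \cite{CDH}, so the controller can try every finite-state strategy again and again, and reset at each $\err$. For $\G\,\ok\wedge\G\F\go$ this fails. A system may need a random time to recover from each $\go$, and break if the next one comes too early, so that the pauses must grow without bound. We will see that a universal controller exists all the same. Now keep this property, but give the system two outputs $\ok_0,\ok_1$ that both count as $\ok$. Then there is no universal controller.

Our main result (Theorem~\ref{thm:main}) answers the question for every $\omega$-regular property of inputs and outputs. We call $\varphi$ \emph{wild} if its parity automaton contains a certain pattern of two nested loops, and \emph{tame} otherwise.
\begin{itemize}
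\item[(a)] Every tame property has a deterministic, computable, universal controller, which we call the \emph{patient controller}. If the system has $n$ states and minimum probability $\pmin$, and the property is feasible, then the expected number of resets is at most $2^{O(n^2)}\pmin^{-O(n)}$, with constants depending on the property.
\item[(b)] For every wild property there are systems $\M_\theta$, $\theta\in[0,1]$, with a common graph and $\pmin\ge 1/16$, in each of which the property can be satisfied with probability arbitrarily close to $1$. Yet every controller fails almost surely on all but countably many of them.
\item[(c)] On systems with rational probabilities, a wild property has a universal controller computable with oracle $Z$ if and only if $Z$ is high, i.e., $\emptyset''\le_T Z'$. So the halting problem suffices, but no computable controller does.
\end{itemize}
Without inputs all properties are tame, so (a) contains the existence results of \cite{EKKW,EG}, though not their performance bounds. With at least two inputs, a property of the outputs alone is tame if and only if it is recognized by a deterministic co-B\"uchi automaton. In particular, $\G\F p$ is then wild. The same condition also governs decidability: for a fixed $\varphi$, feasibility in a given rational system is decidable if and only if $\varphi$ is tame.

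The reason for (b) is that a controller learns only from finitely many aborted runs. These may determine $\theta$ to high precision. But the last run of $\M_\theta$ demands more precision the longer it lasts, and supplies none.

\paragraph{Related work.} The closest works are \cite{EKKW,EG}. Black-box checking \cite{PVY} uses inputs and resets, but for deterministic systems of known maximal size. Trying all strategies in turn is an old idea, developed in general form by Goldreich, Juba and Sudan \cite{GJS}. The difficulty here is whether any countable list of strategies suffices.

For \emph{known} POMDPs, feasibility is decidable for co-B\"uchi objectives, by a subset construction that Section~\ref{sec:patient} extends \cite{CDH}, and undecidable for B\"uchi objectives \cite{BBG}. Chadha, Sistla and Viswanathan \cite{CSV} showed that non-emptiness of probabilistic B\"uchi automata is $\Pi^0_2$-complete. Our Lemmas~\ref{lem:counter} and~\ref{lem:renewal} are variants of the two halves of their result. Decidability of qualitative problems has been recovered by restricting the strategies \cite{CCT} or the systems \cite{Belly}. We restrict neither, and classify the individual properties. The races of Section~\ref{sec:wild} come from the theory of probabilistic automata \cite{Freivalds,CL,GO}, and their connection to ratios of weighted automata appears in \cite{CKMP}.

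\paragraph{Appendix.} The proofs of Lemmas~\ref{lem:counter} and~\ref{lem:renewal} are given in the Appendix.

\section{Preliminaries}

\paragraph{Systems.} Fix finite nonempty sets $I$ of inputs and $O$ of outputs, and let $\Sigma=I\times O$. A \emph{system} is a tuple $\M=(S,\mathbf P,\mu)$, where $S$ is a finite set of states, $\mathbf P(s,i)$ is a probability distribution on $O\times S$ for all $s\in S$ and $i\in I$, and $\mu$ is the initial distribution. We let $\pmin$ denote the least positive probability occurring in $\mathbf P$ or $\mu$. The system is \emph{rational} if all these probabilities are rational.

For a letter $a=(i,o)$ define the matrix $N_a(s,s')=\mathbf P(s,i)(o,s')$, and for $w=a_1\cdots a_k$ let $N_w=N_{a_1}\cdots N_{a_k}$. So $N_w(s,s')$ is the probability that $\M$, started in $s$ and fed the inputs of $w$, answers with the outputs of $w$ and ends in $s'$. For $B\subseteq S$ let
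\[\Post(B,w)=\{s'\mid N_w(s,s')>0\text{ for some }s\in B\}.\]
A word $w$ is a \emph{trace} of $\M$ if $\Post(\supp\,\mu,w)\ne\emptyset$. The \emph{graph} of $\M$ consists of $S$, $\supp\,\mu$, and the triples $(s,a,s')$ with $N_a(s,s')>0$.

\paragraph{Strategies.} A \emph{strategy} $\sigma$ maps each word of $\Sigma^*$ to a distribution on $I$. It induces a probability measure $\pr^\sigma_\M$ on $\Sigma^\omega$. It is \emph{pure} if it always chooses a single input. A word is \emph{consistent} with a pure $\sigma$ if all its inputs are those chosen by $\sigma$. We write $\sigma^w$ for the strategy $w'\mapsto\sigma(ww')$. A property $\varphi\subseteq\Sigma^\omega$ is \emph{feasible} in $\M$ if $\pr^\sigma_\M[\varphi]>0$ for some $\sigma$. Every strategy is a mixture of pure ones (draw all its choices in advance), so $\sigma$ can then be taken pure.

\paragraph{Parity automata.} We fix an $\omega$-regular property $\varphi$ and a complete deterministic parity automaton $\A=(Q,\Sigma,\gamma,q_0)$ for it, with priorities on transitions. A \emph{loop} is a nonempty, strongly connected set of transitions. It is \emph{accepting} if its largest priority is even, and \emph{rejecting} otherwise. A word belongs to $\varphi$ if and only if the transitions it uses infinitely often form an accepting loop. Observe that the union of two rejecting loops with a common state is a rejecting loop. A loop is a \emph{simple cycle} if it contains exactly one transition leaving each of its states.

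\paragraph{Controllers.} Let $\reset$ denote the reset action. A \emph{controller} $\C$ maps each history in $(\Sigma\cup\{\reset\})^*$ to a distribution on $I\cup\{\reset\}$. A reset draws a fresh state from $\mu$. This induces a measure $\pr^\C_\M$ on infinite histories. As in \cite{EKKW}, $R$ is the number of resets, and $S_\varphi$ is the event that $R<\infty$ and the word after the last reset belongs to $\varphi$. The controller \emph{enforces} $\varphi$ in $\M$ if $\pr^\C_\M[S_\varphi]=1$. It is \emph{universal} (for rational systems) if it enforces $\varphi$ in every (rational) system in which $\varphi$ is feasible. It is \emph{$Z$-computable} if its probabilities can be computed from the history, to any given precision, with oracle $Z$.

\begin{lemma}\label{lem:countable}
For every controller $\C$ there is a countable set of strategies such that, in every system $\M$ with $\pr^\C_\M[S_\varphi]>0$, one of them satisfies $\varphi$ with positive probability.
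\end{lemma}
\begin{proof}
Let $h$ range over the histories that are empty or end with $\reset$. Let $\sigma_h$ behave like $\C$ after $h$, except that it feeds a fixed input whenever $\C$ would reset. The event $S_\varphi$ is the countable union of the events ``the history is $h$ followed by a word of $\varphi$''. Since the state after $h$ is freshly drawn from $\mu$, such an event has probability at most $\pr^{\sigma_h}_\M[\varphi]$. \qed
\end{proof}

\section{Tame and wild properties}

\paragraph{The core.} Consider the game on $\A$ in which, at each step, one player chooses an input and then the other chooses an output. Let $W\subseteq Q$ be the set of states from which the second player can force rejection. Parity games are positionally determined \cite{EJ}. So we can compute $W$ and two functions:
\begin{itemize}
\item $\mathit{spoil}\colon W\times I\to O$, such that every play that starts in $W$ and whose outputs follow $\mathit{spoil}$ stays in $W$ and is rejected;
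\item $\mathit{win}\colon Q\setminus W\to I$, such that every play that starts outside $W$ and whose inputs follow $\mathit{win}$ stays outside $W$ and is accepted.
\end{itemize}
The \emph{core} of $\A$ is the set of states reachable from $q_0$ by a path that lies entirely in $W$. It is empty if $q_0\notin W$. A \emph{choice state} of a loop $X$ is a state left by two transitions of $X$ with different inputs.

\begin{definition}\label{def:wild}
$\A$ is \emph{wild} if its core contains an accepting loop $X$ and a rejecting loop $Y\subseteq X$ such that $Y$ is not a simple cycle and passes through a choice state of $X$. Otherwise $\A$ is \emph{tame}.
\end{definition}

Intuitively, a run must leave $Y$ again and again. The controller can decide when to leave, and $Y$ is rich enough to carry information on which this decision may depend. There are finitely many loops, so tameness is decidable.

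\begin{theorem}\label{thm:main}
Let $\varphi\subseteq(I\times O)^\omega$ be recognized by the deterministic parity automaton $\A$.
\begin{itemize}
\item[(a)] If $\A$ is tame, then $\varphi$ has a deterministic, computable, universal controller. In every system with $n$ states in which $\varphi$ is feasible, it satisfies $\expected(R)\le 2^{O(n^2)}\pmin^{-O(n)}$, where the constants depend only on $\A$. Moreover, feasibility of $\varphi$ depends only on the graph of the system, and is decidable.
\item[(b)] If $\A$ is wild, then there are systems $\M_\theta$, $\theta\in[0,1]$, with the same graph and with $\pmin\ge1/16$, such that $\sup_\sigma\pr^\sigma_{\M_\theta}[\varphi]=1$ for all $\theta$, but every controller $\C$ has $\pr^\C_{\M_\theta}[S_\varphi]=0$ for all but countably many $\theta$.
\item[(c)] If $\A$ is wild, then some $Z$-computable controller is universal for rational systems if and only if $\emptyset''\le_T Z'$. Moreover, feasibility of $\varphi$ in rational systems is $\Pi^0_2$-hard.
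\end{itemize}
\end{theorem}

Part (a) is proved in Section~\ref{sec:patient}, and parts (b) and (c) in Section~\ref{sec:wild}. The conclusions of (a) and (b) exclude each other. So tameness does not depend on the automaton, and we may speak of tame and wild properties.

\begin{example}
If $|I|=1$, then there are no choice states and every property is tame. Properties recognized by deterministic co-B\"uchi automata are tame for every $I$, because their accepting loops contain no rejecting ones. This covers safety, co-safety, and the violations of $\G(\mathit{req}\to\F\mathit{grant})$.

Conversely, suppose that $|I|\ge2$, that $\varphi$ depends only on the outputs, and that no deterministic co-B\"uchi automaton recognizes it. Then a parity automaton over $O$ for $\varphi$ has a reachable accepting loop containing a rejecting one \cite{Landweber}. Pair each transition with every input. Now all states of both loops are choice states, and neither loop is a simple cycle. Every state from which the rejecting loop is reachable lies in $W$, so both loops lie in the core. Hence $\varphi$ is wild.
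\end{example}

\begin{example}\label{ex:go}
Consider $\G\,\ok\wedge\G\F\go$ from the introduction. Its automaton has one state besides a rejecting sink, and both belong to the core. The only nested pair is $Y=\{(\idle,\ok)\}$ and $X=Y\cup\{(\go,\ok)\}$. Since $Y$ is a simple cycle, the property is tame. If $\ok$ is split into $\ok_0$ and $\ok_1$, then $Y$ has two transitions and the property is wild.

Tame properties may require infinite memory. Take a system that is initially busy, and becomes ready with probability $1/2$ at each $\idle$, without showing it. The input $\go$ makes a ready system busy, and makes a busy system output $\err$. Pausing $j+1$ steps before the $j$-th $\go$ succeeds with probability at least $1/2$, whereas bounded pauses succeed with probability $0$.
\end{example}

\section{The patient controller}\label{sec:patient}

Sections~\ref{sec:trials} and~\ref{sec:secure} apply to every automaton. Tameness is used in Section~\ref{sec:schemes}.

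\subsection{Trials}\label{sec:trials}

A \emph{trial} is a function $\tau\colon\Sigma^*\to I\cup\{\reset\}$. It is executed until its first reset, and it \emph{survives} if it never resets. It is \emph{sound} if every infinite word on which it survives belongs to $\varphi$, however the outputs are chosen.

\begin{lemma}\label{lem:schedule}
Let $\tau_1,\tau_2,\ldots$ be sound trials. Consider the controller that, in phase $m=1,2,\ldots$, executes $\tau_1,\ldots,\tau_m$ in turn. If $\tau_k$ survives in $\M$ with probability $\rho>0$, then this controller enforces $\varphi$ in $\M$, and $\expected(R)\le 2k^2+4/\rho^2$.
\end{lemma}
\begin{proof}
Every phase $m\ge k$, once begun, is the last one with probability at least $\rho$. So the number $J$ of phases begun is stochastically dominated by $k$ plus a geometric variable with parameter $\rho$, and $\expected(R)\le\expected(J^2)\le 2k^2+4/\rho^2$. The last trial survives, so its word belongs to $\varphi$. \qed
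\end{proof}

In particular, some controller enforces $\varphi$ in a given $\M$ if and only if $\varphi$ is feasible in $\M$. One direction is Lemma~\ref{lem:countable}. For the other, let $\sigma$ be pure with $\pr^\sigma_\M[\varphi]>0$. By inner regularity, $\varphi$ has a closed subset of positive probability. The trial that follows $\sigma$, and resets once the current word has no extension in this subset, is sound and survives with positive probability.

\paragraph{Progress.} Let $X$ be an accepting loop. A transition of $X$ is a \emph{progress transition} if it lies in no rejecting loop $Y\subseteq X$. For example, the transitions of largest priority in $X$ are progress transitions. A word that eventually stays in $X$ and uses progress transitions infinitely often belongs to $\varphi$.

Given a pure strategy $\sigma$, a number $c$, and a function $b\colon\mathbb N\to\mathbb N$, let $\langle\sigma,X,c,b\rangle$ be the trial that follows $\sigma$, but resets after $t$ steps if
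\begin{itemize}
\item $t>c$ and the last transition of $\A$ is not in $X$; or
\item $t\ge b(j)$, where $j-1$ is the number of progress transitions used so far.
\end{itemize}
This trial is sound. Increasing $c$ or $b$ can only help it to survive.

\begin{proposition}\label{prop:finite}
For every $\omega$-regular $\varphi$, a computable controller enforces $\varphi$ in all systems in which some pure finite-memory strategy satisfies $\varphi$ with positive probability.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:schedule} to the trials $\langle\sigma,X,c,j\mapsto cj\rangle$, where $\sigma$ is pure and has finite memory. The product of such a $\sigma$ with $\M$ and $\A$ is a finite Markov chain. If $\pr^\sigma_\M[\varphi]>0$, it has a reachable bottom strongly connected component (BSCC) that projects to an accepting loop $X$. In this BSCC progress transitions have positive frequency w.p.1. So the trial survives with positive probability if $c$ is large enough. \qed
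\end{proof}

The difficulty therefore lies in the systems that require infinite memory.

\subsection{Secure positions}\label{sec:secure}

Fix a system $\M$ with $n$ states, and let $L=n|Q|$. Let $X$ be an accepting loop. For a pure strategy $\sigma$, a state $q$ of $X$, and $s\in S$, start $\M$ in $s$ and $\A$ in $q$, and play $\sigma$. We let $\fail(\sigma,q,s)$ denote the probability that $\A$ uses a transition outside $X$ or makes progress only finitely often. A \emph{position} is a pair $(q,B)$, where $q$ is a state of $X$ and $\emptyset\ne B\subseteq S$. It is \emph{secure} if
\[\inf_\sigma\ \max_{s\in B}\ \fail(\sigma,q,s)=0 .\]

\begin{lemma}\label{lem:secure}
If $\varphi$ is feasible in $\M$, then there are an accepting loop $X$, a word $u$ with $|u|<L$, and a state $s\in\Post(\supp\,\mu,u)$ such that $(\gamma(q_0,u),\{s\})$ is a secure position. Moreover, $\A$ reaches every state of $X$ on some trace of $\M$.
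\end{lemma}
\begin{proof}
Let $\sigma$ be pure with $\pr^\sigma_\M[\varphi]>0$. Some accepting loop $X$ is, with positive probability, the set of transitions used infinitely often. This gives the last claim. Further, for some $t_0$ the event $E$ that $\A$ stays in $X$ from time $t_0$ on and makes progress infinitely often has positive probability.

Apply L\'evy's zero-one law to the filtration generated by the letters and the hidden states. For every $\varepsilon>0$ it yields a finite path of positive probability and length at least $t_0$, conditioned on which $E$ has probability at least $1-\varepsilon$. If this path carries the word $w$ and ends in $(q,s)$, then $\fail(\sigma^w,q,s)\le\varepsilon$. Some pair $(q,s)$ occurs for arbitrarily small $\varepsilon$, and so $(q,\{s\})$ is secure. Let $u$ label a shortest path to $(q,s)$ in the product of $\A$ and $\M$. \qed
\end{proof}

\subsection{Four ways to behave}\label{sec:schemes}

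Assume now that $\A$ is tame and that $X$ lies in the core. We show that a controller only needs to escape from $W$ or to follow one of three kinds of waiting schemes.

For a state $q$ of $X$, let $Y_q$ be the union of all rejecting loops $Y\subseteq X$ through $q$. It is empty or a rejecting loop, and it contains every rejecting subloop of $X$ with which it shares a state. Hence:
\begin{itemize}
\item[(Y)] No transition of $Y_q$ is a progress transition. Every transition of $X\setminus Y_q$ that leaves $q$ or a state of $Y_q$ is one.
\end{itemize}
By tameness, a nonempty $Y_q$ is a simple cycle or has no choice state of $X$. In both cases, the transitions of $Y_q$ leaving a given state all carry the same input, the \emph{waiting input} of that state.

Consider a position $(q,B)$. To \emph{wait} is to feed waiting inputs for as long as $\A$, started in $q$, uses only transitions of $Y_q$. An \emph{exit word} is a word $w$ with $\Post(B,w)\ne\emptyset$ that arises by waiting, and whose last transition is the first one outside $Y_q$. If $Y_q=\emptyset$, then there are no exit words, and we let $y_0$ be the empty word. If $Y_q$ is a simple cycle, we let $y_t$ be the word of length $t$ read along it from $q$.

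\paragraph{Long waits.} Let $Y_q$ be a simple cycle of length $\ell$, and let $D=L!$. Turn the substochastic matrix $N_{y_\ell}$ into a Markov chain by adding a sink. A state of $S$ is \emph{recurrent} if it belongs to a BSCC of this chain. Let $B^\infty$ be the set of recurrent states in $\bigcup_{k\ge0}\Post(B,y_{Dk})$. Periods are at most $n$, and $\ell\le|Q|$, so $D/\ell$ is a multiple of every period. Hence $N_{y_{Dk}}(s',s')$ has a positive limit for every recurrent $s'$, and therefore
\begin{equation}\label{eq:limit}
\text{for every $s'\in B^\infty$ there is $s\in B$ with }\liminf_{k\to\infty}N_{y_{Dk}}(s,s')>0 .
\end{equation}

\paragraph{Schemes.} A \emph{scheme} at $(q,B)$ is one of the following. Each has \emph{outcomes} $(w,B')$, where $w$ is a word and $B'$ is the set in which the hidden state is afterwards presumed to lie. Pairs with $B'=\emptyset$ are not outcomes.
\begin{itemize}
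\item \textsc{Stay}: wait until an exit word is read. This scheme is available if $Y_q\ne\emptyset$ and waiting ends w.p.1 from every $s\in B$. Its outcomes are the pairs $(w,\Post(B,w))$ for exit words $w$.
\item \textsc{Short}$(t,i)$, where $0\le t<|Q|2^n$: wait $t$ steps and then, if no exit word was read, feed $i$. This scheme is available if $Y_q=\emptyset$ and $t=0$, or if $Y_q$ is a simple cycle and $i$ is not the waiting input of $\gamma(q,y_t)$. Its outcomes are the pairs $(w,\Post(B,w))$, where $w$ is an exit word of length at most $t$, or $w=y_t(i,o)$ for some $o\in O$.
\item \textsc{Long}$(r,i)$, where $0\le r<D$: wait a large number of steps, congruent to $r$ modulo $D$, and then, if no exit word was read, feed $i$. This scheme is available if $Y_q$ is a simple cycle and $i$ is not the waiting input of $\gamma(q,y_r)$. Its outcomes are the pairs $(w,\Post(B,w))$ for exit words $w$, and the pairs $(w,\Post(B^\infty,w))$ for $w=y_r(i,o)$, $o\in O$.
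\end{itemize}
A scheme is \emph{valid} for a set $\mathcal F$ of positions if, for every outcome $(w,B')$, the last transition of $w$ from $q$ belongs to $X$, and $(\gamma(q,w),B')\in\mathcal F$.

\begin{lemma}\label{lem:scheme}
Every secure position has a scheme that is valid for the set of secure positions.
\end{lemma}
\begin{proof}
Let $(q,B)$ be secure, and take pure strategies $\sigma_k$ such that $\max_{s\in B}\fail(\sigma_k,q,s)$ tends to $0$. We use the following observation.
\begin{itemize}
\item[$(*)$] Let $w_k$ be words, consistent with $\sigma_k$ for all large $k$, whose paths from $q$ end with the same transition, leading to $q'$. Let $B'\ne\emptyset$, and suppose that for every $s'\in B'$ some $s\in B$ satisfies $\liminf_k N_{w_k}(s,s')>0$. Then this transition belongs to $X$, and $(q',B')$ is secure.
\end{itemize}
Indeed, if the path of $w_k$ leaves $X$, then $\fail(\sigma_k,q,s)\ge N_{w_k}(s,s')$, which is impossible for large $k$. If it stays in $X$, then
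\[\fail(\sigma_k,q,s)\ \ge\ N_{w_k}(s,s')\cdot\fail(\sigma_k^{w_k},q',s').\]
So $\fail(\sigma_k^{w_k},q',s')$ tends to $0$ for all $s'\in B'$, which proves $(*)$.

We define the waiting time $t_k$ of $\sigma_k$. If $Y_q=\emptyset$, let $t_k=0$. If $Y_q\ne\emptyset$ has no choice state of $X$, then feeding a non-waiting input at a state of $Y_q$ fails surely. So we may assume that every $\sigma_k$ waits until an exit word is read, and we let $t_k=\infty$. Otherwise $Y_q$ is a simple cycle, and $t_k\le\infty$ is the least $t$ such that $\sigma_k(y_t)$ is not the waiting input. In all cases, every exit word of length at most $t_k$ is consistent with $\sigma_k$. After passing to a subsequence, one of three cases holds.

\emph{Case 1: $t_k=\infty$ for all $k$.} By (Y), waiting forever is a failure. So its probability from $s\in B$ is at most $\fail(\sigma_k,q,s)$ for every $k$, and hence $0$. Thus \textsc{Stay} is available. It is valid by $(*)$, applied to constant sequences $w_k=w$.

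\emph{Case 2: $t_k=t<\infty$ and $\sigma_k(y_t)=i$ for all $k$.} Again by $(*)$, \textsc{Short}$(t,i)$ is valid, except that $t$ may be too large. The pair $(\gamma(q,y_t),\Post(B,y_t))$ determines the corresponding pair for $t+1$, and there are at most $|Q|2^n$ pairs. So the pair for $t$ already occurs at some $t'\le t$ with $t'<|Q|2^n$. Every outcome of \textsc{Short}$(t',i)$ has the same last transition and the same set as an outcome of \textsc{Short}$(t,i)$. So \textsc{Short}$(t',i)$ is valid.

\emph{Case 3: $t_k=Dm_k+r$ with $m_k\to\infty$, and $\sigma_k(y_{t_k})=i$ for all $k$.} We show that \textsc{Long}$(r,i)$ is valid. Every exit word is consistent with $\sigma_k$ for large $k$, so $(*)$ applies to it. Now let $w=y_r(i,o)$, and put $w_k=y_{t_k}(i,o)=y_{Dm_k}w$. For $s''\in\Post(B^\infty,w)$ choose $s'\in B^\infty$ with $N_w(s',s'')>0$, and then $s\in B$ as in~(\ref{eq:limit}). We have $N_{w_k}(s,s'')\ge N_{y_{Dm_k}}(s,s')\,N_w(s',s'')$, and the right-hand side has a positive lower limit. So $(*)$ applies with $B'=\Post(B^\infty,w)$. \qed
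\end{proof}

\subsection{The controller}

\paragraph{Escapes and certificates.} An \emph{escape} is a trace $u$ of $\M$ with $|u|<L$ and $\gamma(q_0,u)\notin W$. A \emph{certificate} consists of
\begin{itemize}
\item an accepting loop $X$ in the core;
\item a set $\mathcal F$ of positions, each with a scheme valid for $\mathcal F$; and
\item a word $u$ with $|u|<L$ and $s\in\Post(\supp\,\mu,u)$ such that $(\gamma(q_0,u),\{s\})\in\mathcal F$.
\end{itemize}
Both notions depend only on the graph $G$ of $\M$, and it is decidable whether $G$ has an escape or a certificate. Indeed, there are finitely many candidates. Recurrence and the almost sure end of waiting are graph properties of finite Markov chains. Finally, validity only involves the last transitions and the sets of the outcomes, and these can be computed by a subset construction.

For a graph $G$ and an integer $m\ge1$ we define a trial $\tau(G,m)$. Intuitively, it guesses that the system has graph $G$ and that $\pmin\ge1/m$.
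\begin{enumerate}
\item If $G$ has an escape, take the first one, $u$. Feed its inputs, and reset if the outputs differ from those of $u$. Then follow $\mathit{win}$ forever.
\item Otherwise, if $G$ has a certificate, take the first one. Play its word $u$ in the same way, and start at the position $(\gamma(q_0,u),\{s\})$. In round $j=1,2,\ldots$, execute the scheme of the current position with the horizon
\[H_j=D\,m^L(j+1).\]
\textsc{Stay} resets if no exit word is read within $H_j$ steps. \textsc{Long}$(r,i)$ waits $H_j+r$ steps, and treats the word $y_{H_j+r}(i,o)$ as $y_r(i,o)$. If the word read in the round belongs to an outcome, move to the position of this outcome. Otherwise reset.
\item If $G$ has neither, reset at once.
\end{enumerate}

\begin{lemma}\label{lem:survive}
The trial $\tau(G,m)$ is sound. If $G$ has an escape or a certificate, and $\M$ has graph $G$ and $\pmin\ge1/m$, then $\tau(G,m)$ survives in $\M$ with probability at least $\pmin^L/2$.
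\end{lemma}
\begin{proof}
For an escape both claims are immediate. Consider a certificate. Every round is finite. By validity and (Y), a completed round stays in $X$ and ends with a progress transition. So the trial is sound.

With probability at least $\pmin^L$ the system produces $u$ and arrives in $s$. Call a round \emph{correct} if it is completed and the hidden state then lies in the set of the new position. It suffices to show that round $j$, started at $(q,B)$ in a hidden state of $B$, is incorrect with probability at most $2^{-(j+1)}$. These bounds sum to $1/2$.

A round is correct if it uses \textsc{Short} or ends with an exit word. For \textsc{Stay}, an exit is possible from every pair of states of $\A$ and $\M$ reachable by waiting. So from each such pair it happens within $L$ steps with probability at least $\pmin^L$. For \textsc{Long}, the round is also correct if the hidden state at time $H_j$ is recurrent: $D$ divides $H_j$, so this state lies in $B^\infty$. From every state, the chain of $N_{y_\ell}$ reaches a recurrent state or the sink within $n$ of its steps, that is, within $L$ steps of $\M$, with probability at least $\pmin^L$. In both cases the round is incorrect with probability at most
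\[(1-\pmin^L)^{H_j/L}\le(1-m^{-L})^{m^L(j+1)}\le 2^{-(j+1)} . \]
\qed
\end{proof}

The \emph{patient controller} is the controller of Lemma~\ref{lem:schedule} for the trials $\tau(G,m)$. We list the graphs by increasing number of states, and the pairs $(G,m)$ diagonally.

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Let $\varphi$ be feasible in a system $\M$ with graph $G$. If some trace of $\M$ leads outside $W$, then a shortest one is an escape. Otherwise the loop $X$ of Lemma~\ref{lem:secure} lies in the core, and by Lemmas~\ref{lem:secure} and~\ref{lem:scheme} the secure positions yield a certificate. By Lemma~\ref{lem:survive}, the trial $\tau(G,\lceil1/\pmin\rceil)$ survives with probability at least $\pmin^L/2$. There are $2^{O(n^2)}$ graphs with at most $n$ states, so the index of this trial is at most $(2^{O(n^2)}+\lceil1/\pmin\rceil)^2$. Lemma~\ref{lem:schedule} gives universality and the bound on $\expected(R)$.

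Conversely, if $G$ has an escape or a certificate, then a sound trial survives with positive probability, and so $\varphi$ is feasible. Hence feasibility is a decidable property of $G$. \qed
\end{proof}

\paragraph{Performance.} A factor $\pmin^{-\Omega(n)}$ is unavoidable, already for $\G\,\ok$ without inputs. Take a line of $n-2$ states, each passed with probability $\pmin\le1/2$, that leads to a sink emitting $\ok$; all other transitions lead to a sink emitting $\err$. Each run is good with probability $\pmin^{n-2}$, and so every controller enforcing $\G\,\ok$ has $\expected(R)+1\ge\pmin^{-(n-2)}$. Unlike \cite{EKKW,EG}, we give no bound on the number of steps before the last reset.

\section{Wild properties}\label{sec:wild}

Throughout this section $\A$ is wild. We first show that a system can then force the controller to submit infinitely many words to a hidden probabilistic automaton, all of which must be accepted. Then we choose the automaton, first with real and then with rational probabilities.

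\subsection{Simulating probabilistic automata}

A \emph{probabilistic automaton} $\PA$ over an alphabet $\Gamma$ has finitely many states, an initial distribution, a stochastic matrix for every letter, and a set of accepting states. We let $h_\PA(z)$ denote the probability that it \emph{rejects} the word $z\in\Gamma^*$.

\begin{lemma}\label{lem:simulate}
For every probabilistic automaton $\PA$ over $\Gamma$ there is a system $\M[\PA]$ with the following properties.
\begin{itemize}
\item[(a)] The graph of $\M[\PA]$ does not depend on the values of the positive probabilities of $\PA$. If these are at least $p$, then $\pmin\ge p/2$. If $\PA$ is rational, then $\M[\PA]$ is rational and computable from $\PA$.
\item[(b)] For every strategy $\sigma$ there is a measure $\nu_\sigma$ of total mass at most $1$ on sequences $(z_1,z_2,\ldots)$ of words over $\Gamma$, the same for all $\PA$, such that
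\[\pr^\sigma_{\M[\PA]}[\varphi]=\int\prod_{j\ge1}\bigl(1-h_\PA(z_j)\bigr)\,d\nu_\sigma\ \le\ \nu_\sigma\Bigl[\,\sum_{j\ge1}h_\PA(z_j)<\infty\Bigr].\]
\item[(c)] If $\inf_z h_\PA(z)=0$, then $\sup_\sigma\pr^\sigma_{\M[\PA]}[\varphi]=1$. Otherwise $\varphi$ is not feasible in $\M[\PA]$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Blocks.} Let $Y\subseteq X$ be as in Definition~\ref{def:wild}, and let $q$ be a choice state of $X$ on $Y$. Then $q$ is left by transitions $e\in Y$ and $e'\in X$ with different inputs. Since $Y$ is not a simple cycle, some state $q'$ is left by two different transitions $e_0,e_1\in Y$. Fix a walk in $Y$ from $q$ to $q'$ that starts with $e$ and uses all of $Y$. For $\beta\in\{0,1\}$, continue it by $e_\beta$ and return to $q$ within $Y$, and let $u_\beta$ be the resulting word. Let $v$ label a walk from $q$ to $q$ that starts with $e'$ and uses exactly the transitions of $X$. Let $x$ label a path from $q_0$ to $q$ within $W$.

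We call $u_0,u_1,v$ \emph{blocks}. No block is a prefix of another. A word of $x\{u_0,u_1,v\}^\omega$ keeps $\A$ in $W$, and it belongs to $\varphi$ if and only if infinitely many of its blocks are $v$. Let $\Pi$ be the regular set of prefixes of such words.

\emph{Decoding.} A sequence of blocks $u_0,u_1$ is a bit string. Split it into groups $0^k1$, and ignore trailing zeros. A group with $1\le k\le|\Gamma|$ stands for the $k$-th letter of $\Gamma$, and any other group erases all letters read so far. In this way every bit string denotes a word over $\Gamma$. If $\mathit{code}(z)$ is the concatenation of the groups for the letters of $z$, then every bit string that ends with $11\,\mathit{code}(z)$ denotes $z$.

\emph{The system.} $\M[\PA]$ keeps track of $\A$, and starts in \emph{normal mode}. Suppose that it has produced $w\in\Pi$ and receives the input $i$. If $w(i,o)\in\Pi$ for some $o$, then it outputs such an $o$, chosen uniformly. There are two candidates only at the point where $u_0$ and $u_1$ part, and only if $e_0$ and $e_1$ carry the same input. If there is no such $o$, the system switches to \emph{spoiling mode}, and chooses this output and all later ones by $\mathit{spoil}$.

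In normal mode the system also runs a hidden copy of $\PA$ on the decoded letters, and reinitializes it at every erasure. At the end of each block $v$ it performs a \emph{test}. If $\PA$ is in an accepting state, then $\PA$ and the decoder are reinitialized. Otherwise the system switches to spoiling mode. All this needs finitely many states, and each step involves at most one fair coin and one random move of $\PA$. This proves~(a).

(b) Spoiling mode always begins in $W$, so it always violates $\varphi$. Hence $\varphi$ holds if and only if infinitely many tests are passed. Consider the reference system in which every test is passed. Let $\nu_\sigma$ be the law, under $\sigma$, of the sequence of tested words in that system, restricted to the event that there are infinitely many tests. In $\M[\PA]$ the moves of $\PA$ do not influence the outputs before the first failed test. So we can first generate a run of the reference system, and then run $\PA$ independently on each tested word; the two systems agree up to the first rejection. This gives the equality. The product is $0$ if $\sum_jh_\PA(z_j)=\infty$, which gives the inequality.

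(c) If $\inf_zh_\PA(z)>0$, then the sum in (b) always diverges. Otherwise let $\varepsilon>0$, and choose words $z_j$ with $h_\PA(z_j)\le\varepsilon2^{-j}$. The first input of a block decides whether it is $v$. Let $\sigma$ play $x$, and then, for $j=1,2,\ldots$, play blocks other than $v$ until the bit string since the last test ends with $11\,\mathit{code}(z_j)$, and then play $v$. If $e_0$ and $e_1$ have different inputs, $\sigma$ chooses these bits itself. Otherwise the bits are independent fair coins, and the pattern appears w.p.1. By (b), $\pr^\sigma_{\M[\PA]}[\varphi]=\prod_j(1-h_\PA(z_j))\ge1-\varepsilon$. \qed
\end{proof}

\paragraph{Races.} A \emph{weighted automaton} is a finite automaton with nonnegative initial weights and transition weights. It maps a word to the sum, over all accepting paths, of the product of the weights on the path. Let $f,g$ be weighted automata over $\Gamma$. Multiply all their weights by a small common factor $\lambda>0$, and send the missing mass to a rejecting sink. This yields probabilistic automata that accept $w$ with probabilities $\hat f(w)=\lambda^{|w|+1}f(w)$ and $\hat g(w)=\lambda^{|w|+1}g(w)$.

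The probabilistic automaton $\Race(f,g)$ reads words over $\Gamma\cup\{\#\}$. It keeps a flag, initially off, and accepts if the flag is on. At the start and after every $\#$, it chooses one of the two automata by a fair coin, and runs it up to the next $\#$. If the automaton for $f$ was chosen and accepts, the flag is switched on. If the automaton for $g$ was chosen and accepts, it is switched off. So the rejection probability $h$ is initially $1$ and changes only at $\#$. If $z$ is empty or ends with $\#$, and $w\in\Gamma^*$, then
\begin{equation}\label{eq:race}
h(zw\#)=h(z)\Bigl(1-\frac{\hat f(w)}2\Bigr)+\bigl(1-h(z)\bigr)\frac{\hat g(w)}2 .
\end{equation}

\begin{lemma}\label{lem:race}
Let $h$ and $h'$ be the rejection probabilities of $\Race(f,g)$ and $\Race(f,g')$, constructed with the same $\lambda$.
\begin{itemize}
\item[(a)] If $\inf\{g(w)/f(w)\mid f(w)>0\}=0$, then $\inf_zh(z)=0$.
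\item[(b)] If $g+g'\ge\kappa f$, where $0<\kappa\le1/2$, then $h+h'\ge\kappa/2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $f(w)>0$, then by (\ref{eq:race}) the sequence $h((w\#)^k)$ converges to $g(w)/(f(w)+g(w))$.

(b) Let $H=h+h'$. Initially $H=2$. Suppose that $H(z)\ge\kappa/2$. If $H(z)>1/2$, then (\ref{eq:race}) gives $H(zw\#)\ge H(z)/2>1/4\ge\kappa/2$. Otherwise $1-h(z)$ and $1-h'(z)$ are at least $1/2$, and so
\[H(zw\#)\ \ge\ H(z)\Bigl(1-\frac{\hat f(w)}2\Bigr)+\frac\kappa2\cdot\frac{\hat f(w)}2\ \ge\ \frac\kappa2 . \]
\qed
\end{proof}

\subsection{Systems with real probabilities}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
For $w\in\{a,b\}^*$ let $|w|_a$ be the number of letters $a$ in $w$. For $\theta\in[0,1]$ define
\[f(w)=|w|,\qquad g_\theta(w)=2^{\,|w|_a-\theta|w|}+2^{\,\theta|w|-|w|_a}.\]
Both are weighted automata with two states. For $f$, each letter has the matrix $\bigl(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr)$. For $g_\theta$, one state has self-loops of weights $2^{1-\theta}$ for $a$ and $2^{-\theta}$ for $b$, and the other has the reciprocal weights. Let $\PA_\theta=\Race(f,g_\theta)$ with $\lambda=1/4$, and let $h_\theta$ be its rejection probability. All $\PA_\theta$ have the same graph, and their positive probabilities are at least $1/8$. So the systems $\M_\theta=\M[\PA_\theta]$ have the same graph and $\pmin\ge1/16$.

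If $|w|_a=\lfloor\theta|w|\rfloor$, then $g_\theta(w)\le3$, and such words can be arbitrarily long. By Lemmas~\ref{lem:race}(a) and~\ref{lem:simulate}(c), we get $\sup_\sigma\pr^\sigma_{\M_\theta}[\varphi]=1$.

Now let $\theta<\theta'$. The inequality of arithmetic and geometric means gives
\[g_\theta(w)+g_{\theta'}(w)\ \ge\ 2^{\,|w|_a-\theta|w|}+2^{\,\theta'|w|-|w|_a}\ \ge\ 2\cdot2^{(\theta'-\theta)|w|/2}\ \ge\ \frac{\theta'-\theta}2\,f(w).\]
By Lemma~\ref{lem:race}(b), every word $z$ satisfies $h_\theta(z)+h_{\theta'}(z)\ge(\theta'-\theta)/4$. So the sets of sequences
\[E_\theta=\Bigl\{(z_1,z_2,\ldots)\ \Big|\ \sum_{j\ge1}h_\theta(z_j)<\infty\Bigr\}\]
are pairwise disjoint. By Lemma~\ref{lem:simulate}(b), every strategy $\sigma$ satisfies
\[\sum_{\theta\in[0,1]}\pr^\sigma_{\M_\theta}[\varphi]\ \le\sum_{\theta\in[0,1]}\nu_\sigma[E_\theta]\ \le\ 1 .\]
Hence $\sigma$ satisfies $\varphi$ with positive probability for only countably many $\theta$. By Lemma~\ref{lem:countable}, every controller has $\pr^\C_{\M_\theta}[S_\varphi]>0$ for only countably many $\theta$. \qed
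\end{proof}

Observe that the controller may know the whole family, including the graph and the bound on $\pmin$. If $\theta$ is drawn uniformly at random, it still fails w.p.1.

\subsection{Systems with rational probabilities}

There are only countably many rational systems, so the counting argument no longer applies. We show that an obstacle of computability takes its place. An oracle $Z$ is \emph{high} if $\emptyset''\le_TZ'$. We use three classical facts (see \cite{Soare}).
\begin{itemize}
\item A set that is both $\Sigma^0_2$ and $\Pi^0_2$ relative to $Z$ is computable from $Z'$ (Post).
\item $Z$ is high if and only if it computes a function that eventually dominates every total computable function (Martin \cite{Martin}).
\item It is $\Pi^0_2$-complete whether a computably enumerable set is infinite. Two-counter machines simulate Turing machines \cite{Minsky}. So the set $\mathit{Inf}$ of deterministic two-counter machines that, started with empty counters, execute a marked instruction infinitely often is $\Pi^0_2$-complete.
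\end{itemize}
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:counter}
From a two-counter machine $\K$ one can compute a rational probabilistic automaton $\PA_\K$ such that $\inf_zh_{\PA_\K}(z)=0$ if and only if $\K\in\mathit{Inf}$.
\end{lemma}

\begin{lemma}\label{lem:renewal}
If $\varphi$ is feasible in a rational system $\M$, then some trial $\langle\sigma,X,c,b\rangle$ with total computable $\sigma$ and $b$ survives in $\M$ with positive probability.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}(c)]
By Lemmas~\ref{lem:counter} and~\ref{lem:simulate}, $\K\in\mathit{Inf}$ if and only if $\varphi$ is feasible in $\M[\PA_\K]$. So feasibility is $\Pi^0_2$-hard.

Let $\C$ be $Z$-computable and universal for rational systems. We claim that, for every rational $\M$,
\begin{equation}\label{eq:feasible}
\varphi\text{ is feasible in }\M\iff\pr^\C_\M[R<\infty]>0 .
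\end{equation}
Universality gives the implication from left to right. Suppose that $\varphi$ is not feasible in $\M$, but $\pr^\C_\M[R=r]>0$ for some $r$. By Lemma~\ref{lem:countable}, $\pr^\C_\M[S_\varphi]=0$. Let $\M^+=\M[\PA]$ for a one-state automaton $\PA$ that accepts every word. Let $\M'$ be the disjoint union of $\M$ and $\M^+$, with the average of their initial distributions. Then $\M'$ is rational, and $\varphi$ is feasible in it. But with probability $2^{-(r+1)}$ the first $r+1$ initial states are all drawn from $\M$. So $\C$ fails in $\M'$ with probability at least $2^{-(r+1)}\pr^\C_\M[R=r]>0$. This contradicts universality and proves~(\ref{eq:feasible}).

The right-hand side of (\ref{eq:feasible}) is equivalent to
\[\exists t_0,k\ \forall t\colon\quad\pr^\C_\M[\text{no reset between times $t_0$ and $t_0+t$}]\ge1/k .\]
This probability is a $Z$-computable real, uniformly in $\M$, $t_0$ and $t$. So feasibility is $\Sigma^0_2$ relative to $Z$, and hence so is $\mathit{Inf}$. Since $\mathit{Inf}$ is $\Pi^0_2$-complete, Post's theorem gives $\emptyset''\le_TZ'$.

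Conversely, let $Z$ be high, and let $\dom$ be an increasing $Z$-computable function that eventually dominates all total computable functions. For a program $\pi$ and a number $c$, define a pure strategy $\sigma_{\pi,c}$ as follows. On the word $w$ it runs $\pi$ for $\dom(|w|+c)$ steps. It feeds the result if this is an input, and a fixed input otherwise. The trials
\[\langle\sigma_{\pi,c},\,X,\,c,\,j\mapsto\dom(j+c)\rangle\]
are sound and form a $Z$-computable list. Let $\varphi$ be feasible in a rational $\M$, take $\sigma$, $X$ and $b$ from Lemma~\ref{lem:renewal}, and let $\pi$ compute $\sigma$. The maximal running time of $\pi$ on words of length $t$ is a computable function of $t$. So, for all large $c$, we have $\sigma_{\pi,c}=\sigma$ and $\dom(j+c)\ge b(j)$ for every $j$. Thus a trial of the list survives with positive probability, and Lemma~\ref{lem:schedule} yields the controller. \qed
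\end{proof}

\section{Conclusions}

We have determined which $\omega$-regular properties of inputs and outputs can be enforced by resets in all unknown finite-state probabilistic systems in which they are feasible. For tame properties the graph of the system determines what to do, and the probabilities only determine how long to wait. For wild properties the right inputs can depend on the exact probabilities, and no finite amount of experimentation suffices. For these properties Proposition~\ref{prop:finite} remains available: every behaviour that a finite-state tester can provoke with positive probability can also be provoked without knowing the system.

The patient controller enumerates graphs and is not meant to be practical. Good bounds on the number of steps before the last reset remain to be found. So does the corresponding classification for systems that also contain adversarial nondeterminism.

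\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:counter}}

We check counter updates by a form of Freivalds' equality test \cite{Freivalds,CL}. A \emph{transcript} is a word
\[\iota_1a^{x_1}b^{y_1}\cdots\iota_ka^{x_k}b^{y_k}\,\$\qquad(k\ge1)\]
that lists instructions together with the counter values before their execution. We require that $\iota_1$ is the initial instruction, that $x_1=y_1=0$, and that $\iota_{j+1}$ is the successor of $\iota_j$, given which of $x_j,y_j$ are zero. The transcripts form a regular language. A transcript is \emph{correct} if it satisfies the equations
\[x_{j+1}=x_j+c_j,\qquad y_{j+1}=y_j+c'_j\qquad(1\le j<k),\]
where $c_j,c'_j\in\{-1,0,1\}$ are the updates prescribed by $\iota_j$ and the zero tests. The correct transcripts are exactly the finite prefixes of the computation of $\K$.

For each equation let $\Delta$ be the difference of its two sides. Let $E(w)$ be the product of the numbers $(4^\Delta+4^{-\Delta})/2$ over all equations of the transcript $w$. Then $E(w)=1$ if $w$ is correct, and $E(w)>2$ otherwise. Expanding the product gives a sum over all choices of one sign per equation. A weighted automaton with rational weights computes this sum. It guesses which configuration is the last one, and guesses the sign of each equation when it reaches the first of the two configurations involved. It stores at most four signs at a time, and each letter $a$ or $b$ contributes a factor $4^{\pm1}$ to at most two equations.

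Let $m(w)$ be the number of marked instructions in $w$. On concatenations $w_1\cdots w_k$ of $k\ge1$ transcripts define
\[f(w_1\cdots w_k)=1,\qquad g(w_1\cdots w_k)=\prod_{j=1}^k\frac{E(w_j)}2+\sum_{j=1}^k2^{-m(w_j)},\]
and let $f=g=0$ on all other words. Both functions are weighted automata with rational weights, computable from $\K$; for the sum, the automaton guesses $j$. Let $\PA_\K=\Race(f,g)$, with a rational $\lambda$.

Suppose that $\K\in\mathit{Inf}$. For every $k\ge1$ there is a correct transcript $w$ with $m(w)=k$, and then $g(w^k)=(k+1)2^{-k}$. By Lemma~\ref{lem:race}(a), the rejection probability has infimum $0$.

Suppose that $\K$ executes the marked instruction only $m_0<\infty$ times. If some $w_j$ has $m(w_j)\le m_0$, then the sum in $g$ is at least $2^{-m_0}$. Otherwise no $w_j$ is correct, and the product is at least $1$. So $g\ge2^{-m_0}f$. By Lemma~\ref{lem:race}(b) with $g'=g$ and $\kappa=2^{-m_0-1}$, the rejection probability is bounded away from $0$. \qed

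\subsection{Proof of Lemma~\ref{lem:renewal}}

Take $X$, $u$ and $s$ from Lemma~\ref{lem:secure}. A \emph{move} at a secure position $(q,B)$ consists of a number $T$, a pure strategy for $T$ steps, and sets $B_w\subseteq S$ for some words $w$ of length $T$. Whenever $B_w$ is defined, we require that the path of $w$ from $q$ lies in $X$ and contains a progress transition, and that $(\gamma(q,w),B_w)$ is secure. The \emph{error} of the move is the maximum, over all starting states in $B$, of the probability that the word $w$ read has no set $B_w$, or that the final hidden state is not in $B_w$.

We claim that every secure position has moves of arbitrarily small error. There are finitely many positions. So there is $\eta>0$ such that $\max_{s'\in B'}\fail(\sigma,q',s')\ge\eta$ for every insecure position $(q',B')$ and every pure $\sigma$. Let $(q,B)$ be secure and $\varepsilon>0$. Choose $\sigma$ that fails with probability at most $\varepsilon$ from every state of $B$. Choose $T$ such that, from every state of $B$, with probability at least $1-2\varepsilon$ the first $T$ transitions lie in $X$ and include a progress transition. For every word $w$ of length $T$ with this property let
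\[B_w=\{s'\in S\mid\fail(\sigma^w,\gamma(q,w),s')<\eta\},\]
and leave $B_w$ undefined if this set is empty. By the choice of $\eta$, the position $(\gamma(q,w),B_w)$ is secure whenever $B_w$ is defined. If such a word is read and the hidden state is not in this set, then $\sigma$ goes on to fail with probability at least $\eta$. So this happens with probability at most $\varepsilon/\eta$. The error is therefore at most $2\varepsilon+\varepsilon/\eta$, which proves the claim.

Moves are finite objects, and their errors are computable rational numbers because $\M$ is rational. Consider a program that contains $\M$, $X$, $u$, $s$, and the finite set of secure positions as constants. Given a secure position and $j\ge1$, it finds a move of error at most $2^{-(j+1)}$ by exhaustive search. The search terminates by the claim. Let $T_j$ be the largest length of the moves found for $j$, over all secure positions.

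The required strategy $\sigma$ plays $u$, starts at $(\gamma(q_0,u),\{s\})$, and in round $j$ executes the move found for $j$ and the current position. If the outputs differ from those of $u$, or some $B_w$ is undefined, it feeds a fixed input from then on. This strategy is total and computable. With positive probability the system produces $u$ and arrives in $s$. Given this, with probability at least $1-\sum_{j\ge1}2^{-(j+1)}=1/2$ no round makes an error. In that case $\A$ stays in $X$ after $u$, and has made progress at least $j$ times by time $b(j)=|u|+T_1+\cdots+T_j$, for every $j$. So $\langle\sigma,X,|u|,b\rangle$ survives. \qed

\end{document}
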